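\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}

\titleformat{\section}{\large\bfseries}{\thesection.}{0.5em}{}

\title{\bfseries A Direct Proof of Structural Stagnation\\ in Greedy Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A greedy method with summable step sizes may fail to recover a target made of
only two atoms. Bern\'a quantified this for the Power--Relaxed Greedy Algorithm
by a lower bound on the residual in terms of the coherence $\mu$ of the atoms.
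We prove that bound in a few lines, by following one inner product along the
iteration. The argument needs no atomic norm, no dual norm and no information
about which atoms are selected. Bern\'a's theorem also asserts a linearized
bound for $\mu\le1/2$, which turns out to be false near the endpoint. We give an
explicit counterexample, prove the linearized bound on its exact range
$\mu\le(25-\sqrt{113})/32=0.449\ldots$, and find the best slope valid on all of
$[0,1/2]$.
\end{abstract}

\tableofcontents

\section{Introduction}

A greedy algorithm approximates a target one atom at a time, guided by the
correlations between the dictionary and the current error. In the Relaxed Greedy
Algorithm of DeVore and Temlyakov \cite{DT}, the $m$-th atom enters through a
convex combination with weight $1/m$. Garc\'ia \cite{G} proposed the weights
$m^{-\alpha}$ and asked whether some $\alpha>1$ improves the rate of convergence.

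We first fix the notation. Throughout, $\mathcal D$ is a finite symmetric set of
unit vectors in $(\mathbb R^n,\|\cdot\|_2)$, the target is $y\in\mathbb R^n$, and
$r_m=y-f_m$ is the residual of the approximant $f_m$.

\medskip
\noindent
\textbf{Power--Relaxed Greedy Algorithm (PRGA, \cite{G}).}
Put $\lambda_m=m^{-\alpha}$ and $f_0=0$. At step $m$, take an atom
$g_m\in\mathcal D$ that maximizes $\langle r_{m-1},g\rangle$ over
$g\in\mathcal D$. The approximants are
\[
f_1=\langle y,g_1\rangle g_1,
\qquad
f_m=(1-\lambda_m)f_{m-1}+\lambda_m g_m\quad(m\ge2).
\]

Bern\'a and Garc\'ia \cite[Theorem 2.4]{BG} answered the question negatively. For
$\alpha>1$, two orthonormal atoms $x_1,x_2$ and the target $y=(1-b)x_1+bx_2$ with
$0<b<1/2$, they showed that $\|r_m\|_2\ge bP_\alpha/\sqrt2$, where
\[
P_\alpha:=\prod_{k=2}^\infty\left(1-\frac1{k^\alpha}\right).
\]
Bern\'a \cite[Theorem 2.1]{B} extended this estimate to atoms of any coherence
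$\mu=|\langle x_1,x_2\rangle|<1$. These are the only proofs we know, and they
follow the same plan. They determine the first greedy atom, run a recursion for
an auxiliary norm of $f_m$ (the $\ell^1$ norm in \cite{BG}, the atomic norm in
\cite{B}), and convert the outcome by duality into a bound for the component of
$r_m$ along $x_1+x_2$.

Our observation is that this component satisfies the recursion itself, whichever
atoms are selected. The direction $x_1+x_2$ and the product $P_\alpha$ are taken
from \cite{BG,B}. What we contribute to the proof is the removal of the auxiliary
norm, the duality step and the analysis of the greedy choice.

Theorem 2.1 of \cite{B} ends with the further assertion that, for
$\mu\in[0,1/2]$,
\begin{equation}\label{eq:linear}
\inf_{m\ge1}\|r_m\|_2\;\ge\;\frac{bP_\alpha}{\sqrt2}\left(1-\frac34\,\mu\right).
\end{equation}
\emph{This assertion is false as stated} (Example~\ref{ex}). We prove it for
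exactly those $\mu\in[0,1/2]$ at which it holds for all admissible data.

\medskip

Section~\ref{sec:main} contains the proof of the stagnation bound, followed by
the treatment of \eqref{eq:linear}. Section~\ref{sec:relation} compares the
argument with earlier work, and Section~\ref{sec:conclusion} summarizes the
results.

\section{Main theoretical result}\label{sec:main}

The following is the stagnation bound of \cite[Theorem 2.1]{B}, with the same
hypotheses and the same constant.

\begin{theorem}\label{main}
Let $\alpha>1$ and $b\in(0,1/2)$, and let $x_1,x_2\in\mathbb R^n$ be unit vectors
with $\mu:=|\langle x_1,x_2\rangle|<1$. Then $P_\alpha\in(0,1)$, and the PRGA with
dictionary $\mathcal D=\{\pm x_1,\pm x_2\}$ and target $y=(1-b)x_1+bx_2$ satisfies
\[
\inf_{m\ge1}\|r_m\|_2\;\ge\;b(1-\mu)\sqrt{\frac{1+\mu}{2}}\,P_\alpha\;>\;0.
\]
\end{theorem}

\begin{proof}
Put $c=\langle x_1,x_2\rangle$ and $w=x_1+x_2$. Each of $x_1$, $x_2$ and $y$ has
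inner product $1+c>0$ with $w$, so $\langle y-g,w\rangle\ge0$ for all
$g\in\mathcal D$. Since $r_m=(1-\lambda_m)r_{m-1}+\lambda_m(y-g_m)$, we get
\[
\langle r_m,w\rangle\ge(1-\lambda_m)\langle r_{m-1},w\rangle\qquad(m\ge2).
\]
The first residual is $b(x_2-cx_1)$ if $g_1=\pm x_1$, and $(1-b)(x_1-cx_2)$ if
$g_1=\pm x_2$. Either way, $\langle r_1,w\rangle\ge b(1-c)(1+c)=b(1-\mu^2)$. Hence
\begin{equation}\label{eq:key}
\|w\|_2\,\|r_m\|_2\;\ge\;\langle r_m,w\rangle\;\ge\;b(1-\mu^2)P_\alpha
\qquad(m\ge1),
\end{equation}
and the bound follows from $\|w\|_2^2=2+2c\le2(1+\mu)$. Finally, $1-t\ge4^{-t}$ on
$[0,1/2]$ by convexity of $4^{-t}$, so
$1>P_\alpha\ge4^{-\sum_{k\ge2}k^{-\alpha}}>0$.
\end{proof}

We now turn to \eqref{eq:linear}. The lower bound just proved equals
$bP_\alpha\varphi(\mu)/\sqrt2$, where
\[
\varphi(\mu):=(1-\mu)\sqrt{1+\mu},
\]
so linear estimates come from lines below the graph of $\varphi$. The relevant
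constants are
\[
\mu_0:=\frac{25-\sqrt{113}}{32}=0.449\ldots,
\qquad
\kappa:=2-\frac{\sqrt6}{2}=0.775\ldots
\]

\begin{Proposition}\label{prop:linear}
In the setting of Theorem~\ref{main}, suppose that $\mu\le1/2$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:linear} holds if $\mu\le\mu_0$, and also if
$\langle x_1,x_2\rangle\le0$.
\item[(b)] With $\kappa$ in place of $3/4$, inequality \eqref{eq:linear} always
holds.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) We have
\begin{equation}\label{eq:square}
\varphi(\mu)^2-\left(1-\frac34\,\mu\right)^2=\frac{\mu}{16}\,(16\mu^2-25\mu+8),
\end{equation}
and $\mu_0$ is the smaller root of the quadratic factor. This settles the case
$\mu\le\mu_0$. If $\langle x_1,x_2\rangle\le0$, use $\|w\|_2\le\sqrt2$ and
$1-\mu^2\ge1-3\mu/4$ in \eqref{eq:key}.

(b) The function $\varphi(\mu)=2(1+\mu)^{1/2}-(1+\mu)^{3/2}$ is concave, and it
agrees with $1-\kappa\mu$ at $\mu=0$ and at $\mu=1/2$.
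\end{proof}

This completes the proofs of the lower bounds. The rest of the section serves
only to show that \eqref{eq:linear} had to be corrected. We choose $b$ so that
$r_2$ is parallel to $w$, which makes the Cauchy--Schwarz step in \eqref{eq:key}
an equality.

\begin{Proposition}\label{prop:sharp}
Let $x_1,x_2$ be unit vectors with $\langle x_1,x_2\rangle=\mu\in[0,1)$. For
$\alpha\ge2$, put
\[
b=\frac{2}{2+(2^\alpha-1)(1+\mu)}\in\left(0,\frac25\right],
\qquad
\varepsilon_\alpha=\frac{2^{1-\alpha}}{\alpha-1}\in\left(0,\frac12\right].
\]
Then the PRGA of Theorem~\ref{main} satisfies
\[
\|r_2\|_2\;\le\;\frac{bP_\alpha}{\sqrt2}\cdot
\frac{\varphi(\mu)}{1-\varepsilon_\alpha}.
\]
Consequently, no value $\varphi(\mu)$ in Theorem~\ref{main} can be replaced by a
larger number independent of $\alpha$ and $b$. In particular, \eqref{eq:linear}
has counterexamples for every $\mu\in(\mu_0,1/2]$, and $\kappa$ cannot be
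decreased in Proposition~\ref{prop:linear}(b).
\end{Proposition}

\begin{proof}
Since $\langle y,x_2\rangle>0$ and $\langle y,x_1-x_2\rangle=(1-2b)(1-\mu)>0$, the
first atom is $x_1$. Then $r_1=b(x_2-\mu x_1)$ is orthogonal to $x_1$ and has
positive inner product with $x_2$, so the second atom is $x_2$. Write
\[
r_1=\frac{b(1-\mu)}2\,w+\frac{b(1+\mu)}2\,(x_2-x_1),
\qquad
y-x_2=-(1-b)(x_2-x_1).
\]
Our choice of $b$ means that $(1-\lambda_2)b(1+\mu)=2\lambda_2(1-b)$. Thus the
multiples of $x_2-x_1$ cancel in $r_2=(1-\lambda_2)r_1+\lambda_2(y-x_2)$, leaving
\[
r_2=(1-\lambda_2)\frac{b(1-\mu)}2\,w,
\qquad
\|r_2\|_2=(1-\lambda_2)\frac{b\,\varphi(\mu)}{\sqrt2}.
\]
The stated estimate now follows from
\[
\frac{P_\alpha}{1-\lambda_2}=\prod_{k\ge3}(1-k^{-\alpha})
\ge1-\sum_{k\ge3}k^{-\alpha}
\ge1-\int_2^\infty t^{-\alpha}\,dt=1-\varepsilon_\alpha.
\]
As $\varepsilon_\alpha\to0$ when $\alpha\to\infty$, the value $\varphi(\mu)$ is
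optimal. The last two claims follow because \eqref{eq:square} is negative on
$(\mu_0,1/2]$ and $\varphi(1/2)=1-\kappa/2$.
\end{proof}

\begin{Example}[Failure of \eqref{eq:linear} at the second step]\label{ex}
Take $x_1=(1,0)$, $x_2=(1/2,\sqrt3/2)$, $\alpha=5$ and $b=4/97$. This is the case
$\mu=1/2$, $\varepsilon_\alpha=1/64$ of Proposition~\ref{prop:sharp}. We find
$r_2=\frac{31}{3104}(x_1+x_2)$ and
\[
\|r_2\|_2\;\le\;\frac{bP_5}{\sqrt2}\cdot\frac{64}{63}\cdot\frac{\sqrt6}{4}
\;<\;\frac{bP_5}{\sqrt2}\cdot\frac58,
\]
because $6\cdot128^2=98304<99225=315^2$. The last expression in the display is the
right-hand side of \eqref{eq:linear}.
\end{Example}

\section{Relation to earlier proofs and other greedy methods}\label{sec:relation}

\paragraph{\textit{The atomic-norm proof.}}
The argument in \cite{B} introduces the Minkowski functional
$\|\cdot\|_{\mathcal A}$ of $\mathrm{conv}(\mathcal D)$, derives the recursion for
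$1-\|f_m\|_{\mathcal A}$, identifies $g_1$, evaluates $\|f_1\|_{\mathcal A}$, and
computes the dual norm of $w/\|w\|_2$. In effect, it controls the position of
$f_m$ relative to all four sides of the parallelogram $\mathrm{conv}(\mathcal D)$.
Only the side containing $y$ matters, and that side is described by a single
linear functional.

Two steps of \cite{B} also need attention. Its proof begins by replacing $x_2$
with $-x_2$ when $\langle x_1,x_2\rangle<0$, which preserves the dictionary but
changes the target. The proof above treats both signs together and needs no such
reduction. Further, \eqref{eq:linear} is deduced there from
$1-3\mu/4-\mu^2/4\ge1-3\mu/4$, which fails for every $\mu>0$.

\paragraph{\textit{Other selection rules and step sizes.}}
The maximizing property of $g_m$ was never used in the proof of
Theorem~\ref{main}. Keep the dictionary, the target and the update formulas, but
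allow arbitrary atoms $g_m\in\mathcal D$ and arbitrary steps $\lambda_m\in[0,1]$.
The same lines give
\[
\|r_m\|_2\ge b(1-\mu)\sqrt{\frac{1+\mu}{2}}\,\prod_{k=2}^m(1-\lambda_k)
\qquad(m\ge1).
\]
In particular, the bound applies to weak greedy and to randomized selection.

\paragraph{\textit{The Frank--Wolfe method.}}
The underlying principle, that short convex steps approach a face of a polytope
slowly, is classical in optimization. It lies behind the lower bounds of Canon
and Cullum \cite{CC} and Wolfe \cite{W} for the Frank--Wolfe method. See also
\cite[Proposition 2.9]{CG} for a lower bound that comes from the step sizes and
the convex form of the update. None of these results is needed above.

\section{Conclusion}\label{sec:conclusion}

The stagnation bound of \cite{B} rests on one fact: the $m$-th relaxation step
keeps at least the fraction $1-\lambda_m$ of the residual's component along
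$x_1+x_2$. The resulting dependence on the coherence is the best possible one that
is uniform in $\alpha$ and $b$. Within $[0,1/2]$, the linearized bound with slope
$3/4$ is valid in general precisely for $\mu\le(25-\sqrt{113})/32$, and the
smallest slope valid on the whole interval is $2-\sqrt6/2$.

\begin{thebibliography}{9}

\bibitem{B}
P.~M. Bern\'a,
\emph{Step-size decay and structural stagnation in greedy sparse learning},
arXiv:2603.07703 (2026).

\bibitem{BG}
P.~M. Bern\'a and A.~Garc\'ia,
\emph{Convergence analysis of greedy algorithms with adaptive relaxation in
Hilbert spaces}, arXiv:2602.01421 (2026).

\bibitem{CG}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari and
S.~Pokutta, \emph{Conditional gradient methods}, arXiv:2211.14103.

\bibitem{CC}
M.~D. Canon and C.~D. Cullum,
\emph{A tight upper bound on the rate of convergence of the Frank--Wolfe
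algorithm}, SIAM J. Control \textbf{6} (1968), 509--516.

\bibitem{DT}
R.~A. DeVore and V.~N. Temlyakov,
\emph{Some remarks on greedy algorithms},
Adv. Comput. Math. \textbf{5} (1996), 173--187.

\bibitem{G}
A.~Garc\'ia,
\emph{Greedy algorithms: a review and open problems},
J. Inequal. Appl. \textbf{2025}, article 11; arXiv:2408.08935.

\bibitem{W}
P.~Wolfe,
\emph{Convergence theory in nonlinear programming},
in Integer and Nonlinear Programming (J.~Abadie, ed.), North-Holland, 1970, 1--36.

\end{thebibliography}

\end{document}
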